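\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[cm]{fullpage}
\usepackage{indentfirst}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mb}{\overline{\mathcal{M}}}
\newcommand{\DIST}{\mathit{DIST}}
\newcommand{\FIT}{\mathit{FIT}}
\DeclareMathOperator{\supp}{supp}
\title{Log-linear Model for Multiple System Estimation with Zero Counts\\ and Global Convergence Considerations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

The size of a population is often estimated by linking several registers, each of which misses some people and classifies the others by its own, sometimes unreported, covariate. The standard treatment fits a loglinear model by the EM algorithm \cite{zwane,vdh12,vdh18,vdh22}, at the price of one Poisson regression per iteration. For two registers and the maximal model, Lu \cite{lu} proposed a much faster method. Theorem 4.1 of \cite{lu} states that strictly positive fixed points of three small maps, if they exist, can be assembled into a fixed point of the EM algorithm.

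That theorem does not say whether either method converges, or whether the two give the same answer, and it does not cover tables with zero entries. Two questions are also raised in \cite{lu}: exactly when the fixed points are positive, and whether they depend continuously on the data, which would justify replacing zero counts by a small $\delta$. This document answers both questions, extends the fixed point theorem to an equivalence for any number of registers, and proves the following about the two algorithms.
\begin{itemize}
\item Under a covering condition that allows most counts to be zero, both converge from every starting point to global maximizers of the likelihood.
\item For two registers with ordinary item nonresponse, the EM algorithm reaches the supremum of the likelihood for \emph{all} data. Provided that no category is unused, it has a limit independent of its starting point exactly when the covering condition holds and one concave problem has a unique solution.
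\item With three registers, or with two registers and more general partial information, the EM algorithm can converge to a wrong answer from an open set of starting points while the fast method is correct. This can happen even under the hypotheses of Lu's theorem.
\end{itemize}

Several ingredients come from earlier work. The recursion that rebuilds a table from positive margins is that of Sadinle and Reiter \cite[Theorem 1]{sr}, who studied item nonresponse. Convergence of the small maps is classical \cite{ct,vsk}. Zero counts in loglinear models are treated in \cite{lau,fr}, and in multiple system estimation without missing covariates in \cite{csv}. The passage from an accumulation point to a limit follows the method of \cite{ama}. These results, and the general EM theory of \cite{wu}, do not decide whether an EM limit on the boundary of the model is a global maximizer, which is the main issue here.

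The model and the two algorithms are described first, then the assumptions and the main results. The proofs and their supporting lemmas come last.

\section{Loglinear Model of Contingency Table for Several Data Sources}

There are $m\ge2$ registers, and register $i$ has categories $1,\dots,n_i$. A \emph{cell} is a pair $(S,a)$, where $S\subseteq[m]=\{1,\dots,m\}$ is the set of registers containing a person and $a=(a_1,\dots,a_m)$ lists the person's categories. A \emph{table} is a nonnegative array $\mu=(\mu_S(a))$. Its total $\|\mu\|_1$ is the population size. Only $a_S=(a_i)_{i\in S}$ can be observed, so the data concern the \emph{margins}
\[
\nu_c=\nu_S(b)=\sum_{a:\,a_S=b}\mu_S(a),\qquad c=(S,b),\quad S\neq\emptyset .
\]
The indices $c$ with a given $S$ form \emph{block} $S$. For $m=2$, block $\{1,2\}$ is called the matched block.

The maximal model $\M$ consists of the tables
\begin{equation}\label{eq:model}
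\mu_S(a)=\prod_{U\supseteq S,\ U\ne\emptyset}f_U(a_U)
\end{equation}
with positive parameters $f_c=f_U(b)$, one for each index $c=(U,b)$. This is the model $[Ab][ab][Ba]$ of \cite{lu} when $m=2$, and the maximal three-register model of \cite{vdh22} when $m=3$. Its closure in the set of tables is $\Mb$.

The data are counts $x_u\ge0$, $u\in Ind_{data}$, with total $n>0$. Each $u$ comes with the set $CD(u)$ of cells to which its records might belong. These sets are taken to have the form
\begin{equation}\label{eq:CD}
CD(u)=\{(S,a):(S,a_S)\in C_u\},\qquad C_u\text{ a nonempty subset of one block }S .
\end{equation}
The count $x_u$ is \emph{complete} if $C_u$ is a singleton. Put $D=\{u:x_u>0\}$ and $\nu(C)=\sum_{c\in C}\nu_c$. With ignorable missingness, the Poisson log-likelihood is, up to a constant,
\[
L(\nu)=\sum_{u\in D}x_u\log\nu(C_u)-\sum_c\nu_c .
\]
For a table $\mu$, $L(\mu)$ means $L$ of its margins. A vector or table is \emph{admissible} if $L>-\infty$ there. In that case $\partial L/\partial\nu_c=g_c-1$, where the \emph{multipliers} are
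\[
g_c(\nu)=\sum_{u\in D:\ c\in C_u}\frac{x_u}{\nu(C_u)},\qquad\text{so that}\qquad\sum_c\nu_cg_c(\nu)=n .
\]
Let $L^*$ be the maximum of $L$ over all $\nu\ge0$, and define
\[
P=\{\nu\ge0:L(\nu)=L^*\},\qquad E=\{\mu\in\Mb:L(\mu)=L^*\}.
\]
The set $P$ is nonempty by Lemma \ref{lem:concave}. The set $E$ of maximum likelihood tables may be empty.

\section{EM Algorithm for Estimation}

The E-step distributes the counts in proportion to the current admissible table:
\[
\DIST(\mu)_S(a)=\mu_S(a)\,g_{(S,a_S)}(\nu)\quad(S\ne\emptyset),\qquad \DIST(\mu)_\emptyset(a)=\mu_\emptyset(a).
\]
The M-step is a Poisson regression, with sufficient statistics
\[
\tau_c(y)=\sum_{S\subseteq U}\ \sum_{a:\,a_U=b}y_S(a),\qquad c=(U,b).
\]
Let $V$ be the span of the $0/1$ coefficient vectors of the $\tau_c$. Then $\M=\{\mu>0:\log\mu\in V\}$, and $V$ contains the constants.

Zeros can push regression coefficients to infinity, so the M-step is understood in the usual extended sense \cite[Chapter 4]{lau}, \cite{fr}: \emph{for every table $y$ there is exactly one $\FIT(y)\in\Mb$ with $\tau(\FIT(y))=\tau(y)$, and it maximizes}
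\[
Q_y(\mu)=\sum_v(y_v\log\mu_v-\mu_v)
\]
\emph{over $\Mb$.} Here $v$ runs over cells and $0\log0=0$. In particular $\supp y\subseteq\supp\FIT(y)$. The map $\FIT$ preserves totals, so it is locally bounded, and uniqueness then makes it continuous. It equals the map $UE\circ PR$ of \cite{lu} whenever the regression has a finite solution.

One EM step is $T=\FIT\circ\DIST$, which is continuous at admissible tables. An \emph{EM sequence} is $\mu^{t+1}=T(\mu^t)$ with $\mu^0\in\M$. Fixed points are always understood to be admissible. By induction on $t$,
\begin{equation}\label{eq:pos}
\mu^t\text{ is positive on }CD(u)\text{ for all }u\in D\text{ and all }t .
\end{equation}
The completed tables $\DIST(\mu^t)$ are the iterates of $\DIST\circ\FIT$ used in \cite{lu}. Lemma \ref{lem:residual} shows that the two compositions have the same fixed points, so the order does not matter below.

\section{Alternative Fixed Point Method}

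The alternative method starts from any $\nu^0>0$ and iterates
\[
\nu^{t+1}=G(\nu^t),\qquad G(\nu)_c=\nu_c\,g_c(\nu).
\]
The $2^m-1$ blocks are updated independently, and no regression is needed. For $m=2$ the three blocks of $G$ are Lu's maps $\DIST_{match}$, $\DIST_{B=0}$ and $\DIST_{A=0}$.

A table is rebuilt once, at the end. Going from larger sets $S$ to smaller ones, put
\begin{equation}\label{eq:rec}
Z_c=\sum_{a:\,a_S=b}\ \prod_{U\supsetneq S}f_U(a_U),\qquad f_c=\nu_c/Z_c,\qquad c=(S,b),
\end{equation}
with $Z_c=1$ for $S=[m]$. Call $\nu\ge0$ \emph{regular} if no $Z_c$ vanishes, and in that case let $\Phi(\nu)$ be the table \eqref{eq:model}. For $m=2$ this is the construction in \cite[Theorem 4.1]{lu}. By downward induction, $\nu$ is regular exactly when each index $(S,b)$ extends to an $a$ with $\nu_U(a_U)>0$ for all $U\supsetneq S$. Thus regularity depends only on the support, and is kept when the support grows.

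The margins of \eqref{eq:model} are $f_cZ_c$. Hence $\Phi$ is a bijection from the positive vectors onto $\M$, inverse to taking margins. The regular vectors form a relatively open set on which $f$ and $\Phi$ are continuous. Approximation from $\M$ therefore gives:
\begin{equation}\label{eq:fiber}
\text{if }\nu\text{ is regular, then }\Phi(\nu)\text{ is the only table in }\Mb\text{ with margins }\nu .
\end{equation}

\section{Assumptions}

The following structural assumptions are in force throughout.
\begin{enumerate}[label=S\arabic*]
\item The model is the maximal model \eqref{eq:model}.
\item The sets $CD(u)$ have the form \eqref{eq:CD}.
\item Every index $c$ lies in some $C_u$, whose count may be zero.
\end{enumerate}
For $m=2$, S1 and S2 are the four structural assumptions of \cite{lu}. Assumption S3 only says that observable outcomes which did not occur are entered as zeros. Two further assumptions are used where stated.
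\begin{enumerate}
\item[C] (Covering.) Every admissible $\nu$ is regular.
\item[I] (Item nonresponse.) Each $C_u$ fixes some of the categories $a_i$, $i\in S$, and leaves the others free.
\end{enumerate}

Assumption I is the situation of \cite{vdh22}. Assumption C depends only on which counts are positive. For $m=2$ it says that \emph{each row and each column of the matched block contains some $C_u$ with $x_u>0$}. The Positive Assumptions of \cite{lu} ask instead that all $n_1n_2+n_1+n_2$ complete counts be positive, whereas $\max(n_1,n_2)$ positive counts can suffice for C. For any $m$, C holds whenever the vector of complete counts is regular. For example, let all $n_i=r$ and let the complete counts outside block $[m]$ be positive. Then it is enough to have records in the $r^{m-1}$ cells of block $[m]$ with $a_1+\dots+a_m\equiv0\pmod r$.

\begin{theorem}\label{thm:main}
Let $m\ge2$, assume S1--S3, and let the counts be arbitrary.
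\begin{enumerate}[label=(\alph*)]
\item An admissible table is a fixed point of the EM algorithm if and only if it lies in $\Mb$ and its margins are fixed by $G$. The positive fixed points are exactly the tables $\Phi(\nu)$ with $\nu>0$ and $G(\nu)=\nu$. All of these belong to $E$.
\item From any $\nu^0>0$, the iterates of $G$ converge to some $\nu^*\in P$, and $\sup_{\M}L=L^*$. The EM algorithm has a positive fixed point if and only if $\nu^*>0$.
\item Assume C. Then $E=\Phi(P)$, and every EM sequence converges to a table in $E$. All EM sequences have the same limit if and only if $P$ is a single point, and that limit is then $\Phi(\nu^*)$.
\item Let $m=2$ and assume I, but not C. Then $L(\mu^t)\to L^*$ for every EM sequence. Either the sequence converges to a table in $E$, or $\|\mu^t\|_1\to\infty$.
\item Let $m=2$ and $n_1,n_2\ge2$, assume I, and suppose that every category is reported at least once in its own register. The following are equivalent:
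\begin{enumerate}[label=(\roman*)]
\item all EM sequences converge to the same table;
\item $E$ is a single table;
\item C holds and $P$ is a single point.
\end{enumerate}
\item Assumption C cannot be dropped from (c), and neither $m=2$ nor I can be dropped from (d). There are integer data with $m=2$, and integer data with $m=3$ satisfying I, for which $E=\{\Phi(\nu^*)\}$, yet the EM algorithm converges to tables with $L<L^*$ from a nonempty open set of starting points in $\M$. In the two-register example $\nu^*>0$.
\end{enumerate}
\end{theorem}

Theorem 4.1 of \cite{lu} is one direction of the second sentence of (a), for $m=2$. The first two sentences of (a) do not need S3: if $c$ lies in no $C_u$, set $g_c=1$, as the algorithm of \cite{lu} does, and the same proof applies.

The question of positivity has two readings, and both now have exact answers. By (b), \emph{some} fixed point of $G$ is positive exactly when the output of the fast method is. On the other hand, \emph{all} fixed points of $G$ are positive exactly when every index has a positive complete count. That condition is clearly sufficient. If it fails at $c$, there are admissible vectors with $\nu_c=0$, and a maximizer of $L$ among them is a fixed point.

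The uniqueness of $\nu^*$ can be checked by linear programming, using \eqref{eq:P}. For two registers with at least one matched record, Lemma \ref{lem:two} turns $\nu^*$ into a member of $E$ even when $\nu^*$ is not regular. The next result settles the continuity question.

\begin{theorem}\label{thm:cont}
Let $m\ge2$, assume S1 and S2, and suppose that every singleton occurs among the $C_u$. For strictly positive data $x'$ the EM algorithm has exactly one fixed point $y(x')$. For arbitrary data $x$, the finite limits of $y(x^j)$ along strictly positive $x^j\to x$ are exactly the tables in $E(x)$. Moreover, $y(x')$ has a finite limit as $x'\to x$ if and only if $E(x)$ is a single table.
\end{theorem}

So when $E$ is a single table, the estimate computed from the counts $\max\{\delta,x_u\}$ tends to it as $\delta\to0$. In general, however, no continuous map from data to EM fixed points exists. To see this, take $m=n_1=n_2=2$. Give count $1$ to each row and each column of the matched block, complete counts $2$ and $4$ to the two categories of each other block, and count $0$ to everything else. Then C and I hold, and the matched blocks of the points of $P$ are
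\[
\begin{pmatrix}\sigma&2-\sigma\\2-\sigma&\sigma\end{pmatrix},\qquad 0\le\sigma\le2 .
\]
The corresponding population size is $24+\sigma$. By Theorem \ref{thm:cont}, every value in $[24,26]$ is a limit of estimates from nearby positive data.

Two matters are not settled here. No analogue of (e) is proved for $m\ge3$, and when C fails, (d) does not say which of its alternatives occurs.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:cont}}

Along an EM sequence, $\nu^t$ now denotes the margins of $\mu^t$. Write $w^t=\sqrt{\mu^t}$ and $d_t=|w^{t+1}-w^t|$, where $|\cdot|$ is the Euclidean norm. By Lemma \ref{lem:ascent}, $L(\mu^t)$ is nondecreasing and
\begin{equation}\label{eq:sq}
\sum_td_t^2<\infty .
\end{equation}
By Lemma \ref{lem:concave}, the $\nu^t$ stay in a compact set of admissible vectors. The margins and multipliers are therefore bounded, although the cells $\mu^t_\emptyset(a)$ need not be.

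\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Part 1: statements (a) and (b).} If $T(\mu)=\mu$, then $\mu\in\Mb$, and $\DIST(\mu)=\mu$ by Lemma \ref{lem:residual}. Taking margins gives $G(\nu)=\nu$. Conversely, let $\mu\in\Mb$ and $G(\nu)=\nu$. Then $g_c=1$ wherever $\nu_c>0$, so $\DIST(\mu)=\mu$, and also $\FIT(\mu)=\mu$.

The positive tables of $\Mb$ are those of $\M$, that is, the $\Phi(\nu)$ with $\nu>0$. A positive fixed point of $G$ has $g\equiv1$, so it lies in $P$. This proves (a).

Every positive vector is the margin vector of a table in $\M$, so $\sup_\M L=L^*$. By Lemma \ref{lem:concave}(iv), the iterates of $G$ converge to a point of $P$ whose support contains that of every other point of $P$. Together with (a), this proves (b).

\medskip\noindent\textbf{Part 2: statement (c).} Under C, \eqref{eq:fiber} gives $E=\Phi(P)$ and $\mu^t=\Phi(\nu^t)$. Since $\Phi$ is continuous on the compact set containing the $\nu^t$, the EM sequence is bounded. By Lemma \ref{lem:limits}(i) it converges to a fixed point $\Phi(\nu^\circ)$. The quantities $f,Z,g$ converge too, and their limits are marked by $\circ$. All $Z^\circ_c$ are positive, so $G(\nu^\circ)=\nu^\circ$ gives
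\begin{equation}\label{eq:slack}
f^\circ_c(g^\circ_c-1)=0\qquad\text{for every }c .
\end{equation}
By Lemma \ref{lem:concave}(i), it remains to prove $g^\circ\le1$.

Fix $c=(U,b)$. Every cell counted by $\tau_c$ has the factor $f_c$ in \eqref{eq:model}. Thus $\tau_c(\mu)=f_cW_c(f)$ for a polynomial $W_c$ with $W_c\ge Z_c$. If $\emptyset\ne S\subsetneq U$ and $a_U=b$, then $\mu_S(a)$ has the further factor $f_{(S,b_S)}$. Hence \eqref{eq:score} reads
\[
\tau_c(T\mu)-\tau_c(\mu)=f_c\Big[Z_c(g_c-1)+\sum_{\emptyset\ne S\subsetneq U}f_{(S,b_S)}\big(g_{(S,b_S)}-1\big)R_{c,S}(f)\Big]
\]
for some polynomials $R_{c,S}$. Along the sequence, the sum tends to $0$ by \eqref{eq:slack}. Suppose $g^\circ_c>1$. Then $c\in C_u$ for some $u\in D$, so $\tau_c(\mu^t)>0$ for all $t$ by \eqref{eq:pos}, and
\[
\frac{\tau_c(\mu^{t+1})}{\tau_c(\mu^t)}\longrightarrow1+\frac{Z^\circ_c(g^\circ_c-1)}{W_c(f^\circ)}>1 .
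\]
This contradicts boundedness. Hence $\nu^\circ\in P$.

If $P$ is a single point, all limits equal $\Phi(\nu^*)$. For the converse, note that every table in $E$ is a fixed point by (a), and is a global maximizer. Lemma \ref{lem:limits}(ii) then shows, whether or not C holds, that
\begin{equation}\label{eq:dense}
\text{every table in }E\text{ is approximated arbitrarily well by limits of EM sequences.}
\end{equation}
A common limit therefore forces $E=\Phi(P)$, and so $P$, to be a single point.

\medskip\noindent\textbf{Part 3: statement (d).} Write $p,q,s,z$ for the matrices $\mu_{\{1,2\}},\mu_{\{1\}},\mu_{\{2\}},\mu_\emptyset$, and put $N=p+q+s+z$. A subscript $+$ denotes summation. Let $g_{kl}$, $h_k$, $h'_l$ be the multipliers of blocks $\{1,2\}$, $\{1\}$, $\{2\}$. Here $z$ may be unbounded, so the matched block is treated first.

\emph{Step 1: the matched multipliers converge.} When $p_{k+}$ and $p_{+l}$ are positive, put $\alpha_k=q_{k+}/p_{k+}$ and $\beta_l=s_{+l}/p_{+l}$. On $\M$, and by continuity on $\Mb$, one has $q=\alpha_kp$ and $z=\alpha_ks$ along row $k$, and $s=\beta_lp$ and $z=\beta_lq$ along column $l$. In particular $N_{kl}=p_{kl}(1+\alpha_k)(1+\beta_l)$. With $\Delta$ denoting the change in one EM step, \eqref{eq:score} becomes
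\begin{gather*}
\Delta(q_{k+}+z_{k+})=p_{k+}\alpha_k(h_k-1),\qquad\Delta(s_{+l}+z_{+l})=p_{+l}\beta_l(h'_l-1),\\
\Delta N_{kl}=p_{kl}\big[(g_{kl}-1)+\alpha_k(h_k-1)+\beta_l(h'_l-1)\big].
\end{gather*}
Fix $(k,l)$ and $\delta>0$, and consider the times at which $p_{k+},p_{+l}\ge\delta$. At these times $\alpha_k$ and $\beta_l$ are bounded, hence so are all cells in row $k$ and column $l$. By \eqref{eq:sq} the increments of those cells tend to $0$. The displayed equations then give, along these times,
\begin{equation}\label{eq:N}
\Delta N_{kl}=p_{kl}\big(g_{kl}-1+o(1)\big),\qquad\Delta N_{kl}\to0 .
\end{equation}
At all other times $p_{kl}<\delta$. Since $\delta$ is arbitrary and the multipliers are bounded, $p^t_{kl}(g^t_{kl}-1)\to0$ along the whole sequence.

Thus every accumulation point of $p^t$ is a fixed point of the matched block of $G$. The set of accumulation points is connected, because $p^t$ is bounded and $p^{t+1}-p^t\to0$. By Lemma \ref{lem:concave}(ii) the multipliers take finitely many values on this set, so they are constant on it. Hence each $g^t_{kl}$ converges, say to $g^\circ_{kl}$.

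\emph{Step 2: $g^\circ_{kl}\le1$.} Suppose $g^\circ_{kl}>1$. By Lemma \ref{lem:concave}(iii), the sets $C_u\ni(k,l)$ with $u\in D$ are not totally ordered by inclusion. Under I the only candidates are $\{(k,l)\}$, row $k$, column $l$ and the whole block. So row $k$ and column $l$ both carry positive counts. It follows that $p^t_{k+}$ and $p^t_{+l}$ are bounded away from $0$, and \eqref{eq:N} holds along the whole sequence. Now $N^t_{kl}$ is bounded, it is positive by \eqref{eq:pos}, and $p^t_{kl}/N^t_{kl}$ is bounded away from $0$. By \eqref{eq:N}, $N^t_{kl}$ eventually grows geometrically, which is a contradiction.

\emph{Step 3: the other blocks.} Since $\FIT$ preserves totals,
\[
\|\mu^{t+1}\|_1=n+z^t_{++}\le n+\|\mu^t\|_1 .
\]
The totals therefore grow at most linearly, and the Cauchy--Schwarz inequality gives
\[
\|\mu^{t+1}-\mu^t\|_1\le d_t\,|w^{t+1}+w^t|=O\big(d_t\sqrt{t+1}\big).
\]
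By \eqref{eq:sq}, $\liminf(t+1)d_t^2=0$. Lemma \ref{lem:residual} thus provides a subsequence along which $\nu^t$ converges to a fixed point $\nu^\circ$ of all blocks of $G$. Its matched multipliers are at most $1$ by Step 2. In the other two blocks each $C_u$ is a singleton or the whole block, so their multipliers are at most $1$ by Lemma \ref{lem:concave}(iii). Hence $\nu^\circ\in P$, and monotonicity gives $L(\mu^t)\to L^*$. The stated alternative is Lemma \ref{lem:limits}(i).

\medskip\noindent\textbf{Part 4: statement (e).} Statement (c) gives (iii)$\Rightarrow$(i). If (i) holds, the common limit is in $E$ by (d), and \eqref{eq:dense} gives (ii). If (ii) and C hold, then $P$ is a single point because $E=\Phi(P)$. It remains to show that (ii) fails whenever C fails.

Suppose first that there are no matched records. Then every index of blocks $\{1\}$ and $\{2\}$ has a positive complete count. So on $P$ these margins are positive and $p=0$. On $\M$,
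\[
z_{++}=\sum_{k,l}p_{kl}\frac{q_{k+}s_{+l}}{p_{k+}p_{+l}}\ge\frac{\min_kq_{k+}\cdot\min_ls_{+l}}{p_{++}} .
\]
A sequence in $\M$ whose margins approach $P$ is therefore unbounded, and $E$ is empty.

Now suppose that there are matched records and that, say, row $k$ contains no $C_u$ with $u\in D$. Take a point of $P$ and move each $p_{kl}$ to another row of the same column. By I this lowers no $\nu(C_u)$ with $u\in D$, and it keeps the total. The result is a point $\nu\in P$ with $p\neq0$ and $p_{k+}=0$. Category $k$ must have been reported in block $\{1\}$, so $\nu_{\{1\}}(k)>0$. By Lemma \ref{lem:two}, $E$ is infinite.

\medskip\noindent\textbf{Part 5: statement (f).} In both examples all $n_i=2$ and all singletons are listed. Outside block $[m]$, every complete count is $1$ and there are no other records, so the margins there are $1$ at every fixed point. Indices of block $[m]$ are written as strings $a_1\cdots a_m$.

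For $m=2$, the positive counts of the matched block are as follows.
\begin{center}
\begin{tabular}{c|cccc}
$C_u$&$\{11\}$&$\{11,12,22\}$&$\{12,21\}$&$\{21,22\}$\\\hline
$x_u$&4&6&2&1
\end{tabular}
\end{center}
At $(\nu_{11},\nu_{21},\nu_{12},\nu_{22})=(8,1,3,1)$, each ratio $x_u/\nu(C_u)$ equals $1/2$, so $g\equiv1$. By \eqref{eq:P} this is the only point of $P$, and it is positive. A second fixed point is $\nu^\circ=(10,3,0,0)$, with multipliers $(1,1,\frac{19}{15},\frac{14}{15})$. Put $a^+=12$ and $a^-=22$.

For $m=3$, give complete count $1$ to every index of block $[3]$ except $111$ and $211$, which get $0$. Give count $2$ to each of $\{111,121\}$ and $\{111,112\}$. This satisfies I. By Lemma \ref{lem:concave}(i), the only point of $P$ has $\nu_{111}=\nu_{121}=\nu_{112}=2$, $\nu_{211}=0$, and all other entries $1$. It is regular. A second fixed point $\nu^\circ$ has $\nu_{111}=\nu_{211}=0$, $\nu_{121}=\nu_{112}=3$, and all other entries $1$. Its multipliers are $g_{111}=\frac43$, $g_{211}=0$, and $1$ elsewhere. Put $a^+=111$ and $a^-=211$.

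In both cases $E=\{\Phi(\nu^*)\}$ by \eqref{eq:fiber}, and $L(\nu^\circ)<L^*$ because a multiplier exceeds $1$. The tangent plane of the concave function $L$ at $\nu^\circ$ shows that, in both cases,
\begin{equation}\label{eq:tangent}
L(\nu)\le L(\nu^\circ)\qquad\text{whenever}\qquad4\nu_{a^+}\le\nu_{a^-}.
\end{equation}

Let $\nu^\varepsilon>0$ be $\nu^\circ$ with its zeros at $a^+$ and $a^-$ replaced by $\varepsilon$ and $5\varepsilon$. Put $S_0=\{2,\dots,m\}$ and $c_0=(S_0,a^+_{S_0})=(S_0,a^-_{S_0})$, and run \eqref{eq:rec} on $\nu^\varepsilon$ as $\varepsilon\to0$. For $|S|=m-1$, $Z_c$ is a line total of block $[m]$. It equals $6\varepsilon$ at $c_0$ and has a positive limit otherwise. For $m=3$ and $|S|=1$, $Z_c$ contains a term with $a\ne a^\pm$, so it is bounded away from $0$. Thus all parameters stay bounded except $f_{c_0}=1/(6\varepsilon)$. Every product \eqref{eq:model} containing $f_{c_0}$ also contains one of $f_{[m]}(a^\pm)=O(\varepsilon)$.

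Hence $\Phi(\nu^\varepsilon)$ is bounded and has an accumulation point $\mu^\circ\in\Mb$. This table has margins $\nu^\circ$, so it is a fixed point by (a). It also has $\mu^\circ_{S_0}(a^+)=\frac16$ and $\mu^\circ_{S_0}(a^-)=\frac56$. Every $\mu\in\M$ satisfies
\[
\frac{\mu_{[m]}(a^+)}{\mu_{[m]}(a^-)}=\frac{\mu_{S_0}(a^+)}{\mu_{S_0}(a^-)},
\]
and near $\mu^\circ$ the right side is less than $\frac14$. By \eqref{eq:tangent} and continuity, $\mu^\circ$ is a local maximizer of $L$ on $\Mb$. Lemma \ref{lem:limits}(ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
For positive data every admissible $\nu$ is positive, and $P$ is a single point by \eqref{eq:P}. Theorem \ref{thm:main}(a) gives the unique fixed point.

Let $x^j\to x$ and $\nu^j\in P(x^j)$. The totals of the $\nu^j$ converge to $n$, so the sequence has accumulation points. Let $\nu$ be one of them. From $g(\nu^j;x^j)\le1$ one gets $\nu^j(C_u)\ge x^j_u$. Hence $\nu$ is admissible for $x$, and passing to the limit gives $g(\nu;x)\le1$. By Lemma \ref{lem:concave}(i), $\nu\in P(x)$. It follows that $y$ is continuous on positive data and that its finite limits at $x$ lie in $E(x)$.

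Conversely, let $\mu\in E(x)$ have margins $\nu$. Put $\omega_u=x_u/\nu(C_u)$ for $u\in D$, and $\omega_u=0$ otherwise. Then, for each $c$, add $1-g_c(\nu)\ge0$ to the weight of one $u$ with $C_u=\{c\}$. Since $\nu_c(1-g_c)=0$, the resulting weights satisfy
\[
\sum_{u:\,c\in C_u}\omega_u=1\quad\text{for all }c,\qquad\omega_u\,\nu(C_u)=x_u\quad\text{for all }u .
\]
Choose strictly positive weights $\tilde\omega$ satisfying the first identity, by taking small weights and completing them on singletons. Take $\mu^j\in\M$ tending to $\mu$, with margins $\nu^j$, and set
\[
x^j_u=\big((1-1/j)\,\omega_u+\tilde\omega_u/j\big)\,\nu^j(C_u).
\]
Then $x^j>0$, $x^j\to x$ and $g(\nu^j;x^j)\equiv1$. Hence $y(x^j)=\mu^j\to\mu$.

If $y$ has a finite limit at $x$, it follows that $E(x)$ is a single table. Finally, let $E(x)=\{\mu\}$ and take $x^j$ as above. Suppose that $|y(\tilde x^j)-\mu|\ge\delta>0$ along some positive $\tilde x^j\to x$. For large $j$, the segment from $x^j$ to $\tilde x^j$ contains a point where $|y-\mu|=\delta$. These values of $y$ accumulate at a second member of $E(x)$, which is a contradiction.
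\end{proof}

\section{Supporting Results}

The first lemma collects classical facts. Its last proof is the argument of \cite{ct,vsk}.

\begin{lemma}\label{lem:concave}
The following statements hold, and (i)--(iii) also hold for each block separately.
\begin{enumerate}[label=(\roman*)]
\item The sets $\{\nu\ge0:L(\nu)\ge\lambda\}$, $\lambda\in\mathbb R$, are compact. An admissible $\nu$ lies in $P$ if and only if $g(\nu)\le1$ and $G(\nu)=\nu$, or equivalently $g(\nu)\le1$ and $\|\nu\|_1=n$. For any $\nu^*\in P$,
\begin{equation}\label{eq:P}
P=\{\nu\ge0:\ \|\nu\|_1=n,\ \ \nu(C_u)=\nu^*(C_u)\text{ for all }u\in D\}.
\end{equation}
\item The vector $g$ takes finitely many values on the fixed points of $G$.
\item If the sets $C_u\ni c$ with $u\in D$ are totally ordered by inclusion, then $g_c\le1$ at every fixed point of $G$.
\item From any $\nu^0>0$, the iterates of $G$ converge to some $\nu^*\in P$, and $\supp\hat\nu\subseteq\supp\nu^*$ for all $\hat\nu\in P$.
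\end{enumerate}
\end{lemma}
\begin{proof}
(i) The function $L$ is concave, upper semicontinuous, and at most $n\log\|\nu\|_1-\|\nu\|_1$. The first criterion is the Karush--Kuhn--Tucker condition, and the second is equivalent to it because $\sum_c\nu_cg_c=n$. Strict concavity of the logarithm makes $\nu(C_u)$ constant on $P$ for $u\in D$, which gives \eqref{eq:P}.

(ii) A fixed point maximizes $L$ among the vectors supported within its support. By strict concavity again, its support determines the values $\nu(C_u)$, $u\in D$, and hence $g$.

(iii) If there are no such sets, $g_c=0$. Otherwise the smallest one contains an index $c'$ with $\nu_{c'}>0$, and $g_c\le g_{c'}=1$.

(iv) Fix $\hat\nu\in P$. For $t\ge1$, the iterate $\nu^t$ has total $n$ and is positive on $\bigcup_{u\in D}C_u\supseteq\supp\hat\nu$. So $K_t=\sum_c\hat\nu_c\log(\hat\nu_c/\nu^t_c)$ is finite and nonnegative. When $\hat\nu_c>0$, the weights $x_u/\hat\nu(C_u)$ of the sets containing $c$ sum to $1$. Jensen's inequality with these weights gives
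\[
K_t-K_{t+1}=\sum_c\hat\nu_c\log g_c(\nu^t)\ge\sum_{u\in D}x_u\log\frac{\hat\nu(C_u)}{\nu^t(C_u)}=L^*-L(\nu^t)\ge0 .
\]
Thus $L(\nu^t)\to L^*$, and there is an accumulation point $\nu^*\in P$. For $\hat\nu=\nu^*$, the nonincreasing sequence $K_t$ tends to $0$, so $\nu^t\to\nu^*$. For general $\hat\nu$, boundedness of $K_t$ gives the inclusion of supports.
\end{proof}

\begin{lemma}\label{lem:residual}
There is a constant $A$, depending only on $n_1,\dots,n_m$, such that every admissible table satisfies
\[
\|G(\nu)-\nu\|_1=\|\DIST(\mu)-\mu\|_1\le A\,\|T(\mu)-\mu\|_1 .
\]
The maps $\FIT\circ\DIST$ and $\DIST\circ\FIT$ have the same fixed points.
\end{lemma}
\begin{proof}
Put $r_c=\nu_c(g_c-1)$. Both norms on the left equal $\sum_c|r_c|$. Since $\tau(T\mu)=\tau(\DIST(\mu))$, for $c=(U,b)$ one has
\begin{equation}\label{eq:score}
\tau_c(T\mu)-\tau_c(\mu)=r_c+\sum_{\emptyset\ne S\subsetneq U}\big(g_{(S,b_S)}-1\big)\sum_{a:\,a_U=b}\mu_S(a).
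\end{equation}
The inner sum lies between $0$ and $\nu_{(S,b_S)}$. Hence
\[
|r_c|\le\|T\mu-\mu\|_1+\sum_{\emptyset\ne S\subsetneq U}|r_{(S,b_S)}| ,
\]
and induction on $|U|$ proves the inequality. So a fixed point of $T$ is fixed by both $\DIST$ and $\FIT$. Conversely, if $y=\DIST(\FIT(y))$, then $\mu=\FIT(y)$ is fixed by $T$, and therefore $y=\DIST(\mu)=\mu$.
\end{proof}

The next lemmas use the coordinates $w=\sqrt\mu$. Let $\mu\in\Mb$ have support $F$. Then $\log\mu|_F\in V|_F$, and $\mu e^\varphi\in\Mb$ for all $\varphi\in V$. The square roots of the tables in $\Mb$ with support $F$ therefore form the manifold $X_F=\exp(V|_F)$, extended by zeros. It is semialgebraic, since it has a monomial parametrization. Let $\nabla_FL$ be the gradient of $w\mapsto L(w^2)$ along $X_F$. Let $\gamma_v$ be the factor by which $\DIST$ multiplies cell $v$.

\begin{lemma}\label{lem:ascent}
There is a constant $B$, depending only on $V$, such that for every admissible $\mu\in\Mb$ with support $F$, and $\mu'=T(\mu)$,
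\[
L(\mu')-L(\mu)\ge\max\Big\{\big|\sqrt{\mu'}-\sqrt\mu\big|^2,\ \frac{|\nabla_FL|^2}{8\,(2+B\|\gamma-1\|_\infty)}\Big\}.
\]
\end{lemma}
\begin{proof}
Put $y=\DIST(\mu)$ and $Q=Q_y$. Apply Jensen's inequality to each $\log\big(\mu'(CD(u))/\mu(CD(u))\big)$, $u\in D$. The cells with $S=\emptyset$ have $y_v=\mu_v$ and so contribute nonpositive terms to $Q(\mu')-Q(\mu)$. Together these give the usual EM inequality $L(\mu')-L(\mu)\ge Q(\mu')-Q(\mu)$.

Take $\mu^j\in\M$ tending to $\mu$. Since $\tau(\mu')=\tau(y)$, one has $\sum\mu'\log\mu^j=\sum y\log\mu^j$. The right side has a finite limit, so $\mu'$ vanishes off $F$ and $\sum\mu'\log\mu=\sum y\log\mu$. Approximating $\mu'$ instead gives $\sum\mu'\log\mu'=\sum y\log\mu'$. Therefore
\[
Q(\mu')-Q(\mu)=\sum_{v\in F}\Big(\mu'_v\log\frac{\mu'_v}{\mu_v}-\mu'_v+\mu_v\Big)\ge\big|\sqrt{\mu'}-\sqrt\mu\big|^2 .
\]

For the second bound, let $\varphi\in V$ be a least squares fit to $\gamma-1$ on $F$ with weights $\mu$. The Euclidean gradient of $L(w^2)$ is $2w(\gamma-1)$, and the tangent space of $X_F$ is $w\cdot V|_F$. Hence
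\[
\nabla_FL=2w\varphi,\qquad\sum\mu(\gamma-1)\varphi=\sum\mu\varphi^2=\tfrac14|\nabla_FL|^2 .
\]
By Cramer's rule and the Cauchy--Binet formula, a weighted least squares fit is a convex combination of the exact interpolants on the nonsingular square subsystems \cite{bt}. There are finitely many such subsystems, so $\max_F|\varphi|\le B\|\gamma-1\|_\infty$ with $B$ independent of $\mu$ and $F$.

Put $\varepsilon=(2+B\|\gamma-1\|_\infty)^{-1}$, so that $\varepsilon\le\frac12$ and $|\varepsilon\varphi|\le1$ on $F$. Since $e^\zeta-1-\zeta\le\zeta^2$ for $|\zeta|\le1$,
\[
Q(\mu')-Q(\mu)\ge Q(\mu e^{\varepsilon\varphi})-Q(\mu)\ge(\varepsilon-\varepsilon^2)\sum\mu\varphi^2\ge\frac\varepsilon8|\nabla_FL|^2 .\qedhere
\]
\end{proof}

The following form of the {\L}ojasiewicz inequality will be used. It is proved for open sets in \cite[Theorem {\L}I]{kur}; see \cite[Section 4]{bdls} for submanifolds. \emph{If $X$ is a bounded, globally subanalytic $C^1$ submanifold of a Euclidean space and $H:X\to(0,\infty)$ is $C^1$ and globally subanalytic, then there are $\kappa,\rho>0$ and $\theta\in[0,1)$ such that $|\nabla H|\ge\kappa H^\theta$ wherever $H<\rho$.}

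\begin{lemma}\label{lem:limits}
\begin{enumerate}[label=(\roman*)]
\item An EM sequence either converges to a fixed point or has $\|\mu^t\|_1\to\infty$.
\item Let $\mu^\circ$ be a fixed point and a local maximizer of $L$ on $\Mb$. Every EM sequence starting close enough to $\mu^\circ$ converges, and its limit has $L\le L(\mu^\circ)$ and lies in any prescribed neighborhood of $\mu^\circ$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu^\circ$ be any fixed point, put $H(w)=L(\mu^\circ)-L(w^2)$, and let $B_r$ be the open ball of radius $r$ about $\sqrt{\mu^\circ}$. Take $r$ so small that $H$ is analytic near the closed ball. Then $H$ is globally subanalytic and $\gamma$ is bounded on $B_r$. The {\L}ojasiewicz inequality applies to each of the finitely many manifolds $X_F\cap B_r\cap\{H>0\}$, with common constants $\kappa,\rho,\theta$. Choose $r_1<r$ so that $H<\rho$ on $B_{r_1}$ and one EM step carries $B_{r_1}$ into $B_r$.

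Consider an orbit of $T$ in $\Mb$ such that $H_t=H(w^t)\ge0$ whenever $w^t\in B_r$. If $w^t\in B_{r_1}$, then $H_t\ge H_{t+1}\ge0$. If $H_t=0$, then $d_t=0$ by Lemma \ref{lem:ascent}. Otherwise the geometric mean of the two bounds in that lemma gives $H_t-H_{t+1}\ge\kappa_1d_tH_t^\theta$ for a constant $\kappa_1>0$. By concavity of the power $1-\theta$, in both cases
\[
d_t\le\kappa_2\big(H_t^{1-\theta}-H_{t+1}^{1-\theta}\big),\qquad\kappa_2=\frac1{\kappa_1(1-\theta)} .
\]
If $w^0$ is close enough to $\sqrt{\mu^\circ}$, then $|w^0-\sqrt{\mu^\circ}|+\kappa_2H_0^{1-\theta}<r_1$. Summing the last inequality shows by induction that the orbit stays in $B_{r_1}$ and has finite length. Hence it converges. Since $r$ can be taken arbitrarily small, this proves (ii).

For (i), suppose the totals do not tend to infinity, and let $\mu^\circ$ be an accumulation point. Then $L(\mu^t)$ increases to $L(\mu^\circ)$, so $\mu^\circ$ is admissible and $H_t\ge0$ for all $t$. It is a fixed point because $d_t\to0$ and $T$ is continuous there. Apply the argument above from a time at which $\mu^t$ is close to $\mu^\circ$.
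\end{proof}

\begin{lemma}\label{lem:two}
Let $m=2$, and let $\nu\ge0$ have matched block $p\ne0$. Then some table in $\Mb$ has margins $\nu$. If $n_2\ge2$ and $p_{k+}=0<\nu_{\{1\}}(k)$ for some $k$, then infinitely many do. The same holds with the registers exchanged.
\end{lemma}
\begin{proof}
For $N_{kl}\ge0$ and $\xi_l,\eta_k\in[0,1]$, consider the table whose entries for $S=\{1,2\},\{1\},\{2\},\emptyset$ are
\[
N_{kl}\xi_l\eta_k,\qquad N_{kl}\xi_l(1-\eta_k),\qquad N_{kl}(1-\xi_l)\eta_k,\qquad N_{kl}(1-\xi_l)(1-\eta_k).
\]
It lies in $\M$ for interior values of the parameters, and hence always in $\Mb$. Let $K$ and $J$ be the sets of nonzero rows and columns of $p$. For $k\in K$ and $l\in J$ put
\[
\eta_k=\frac{p_{k+}}{p_{k+}+\nu_{\{1\}}(k)},\qquad\xi_l=\frac{p_{+l}}{p_{+l}+\nu_{\{2\}}(l)},\qquad N_{kl}=\frac{p_{kl}}{\xi_l\eta_k},
\]
and set the other $\eta_k,\xi_l$ to $0$. Choose the remaining $N_{kl}\ge0$ subject only to
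\[
\sum_{l\in J}N_{kl}\xi_l=\nu_{\{1\}}(k)\quad(k\notin K),\qquad\sum_{k\in K}N_{kl}\eta_k=\nu_{\{2\}}(l)\quad(l\notin J).
\]
This is possible because $K$ and $J$ are nonempty, and the resulting table has margins $\nu$.

Now let $k\notin K$ with $\nu_{\{1\}}(k)>0$, and let $n_2\ge2$. If $|J|\ge2$, the equation for row $k$ has infinitely many solutions. Otherwise there is an $l\notin J$, and $N_{kl}$ is unconstrained. Different matrices $N$ give different tables, since the four entries sum to $N_{kl}$.
\end{proof}

\end{document}
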